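\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Superpolynomial Feature Compression in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral generalization bounds for deep networks, including the Riemannian Dimension bound of Li and Xu, require the learned features to have rapidly decaying spectra. We prove that training with weight decay produces this decay. For analytic activations and bounded training signals, a hidden layer is described to accuracy $\eps$ by $\eps^{-o(1)}$ directions after $O(\log(1/\eps))$ weight-decay time constants. The bound is uniform in the width, the input dimension, the data, the batch size and the step size, and training need not converge. For SGD with momentum, the worst-case exponent is $(\log\log(1/\eps))^{-1+o(1)}$. For deep networks with bounded activations in the mean-field scaling, the signal bounds hold automatically, and a smooth form of AdamW also compresses faster than any power. The trained network then generalizes on $n$ examples like a model with $d_0n^{p}$ parameters, for every $p>0$, where $d_0$ is the input dimension. The proof is a regularity bootstrap: accumulating updates improves the spectral exponent by one half, and analytic nonlinearities lose an arbitrarily small part of it.
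\end{abstract}

\tableofcontents

\section{Introduction}

Trained networks use far fewer directions than their width provides. A layer with thousands of neurons often maps the data close to a subspace of a few dozen dimensions, and several theories of generalization rest on this observation \cite{SuzukiPrune,Suzuki,LX}. For a fully connected network with widths $d_0,\dots,d_L$ and feature matrices $F_l$ on $n$ examples, the bound of Li and Xu \cite{LX} reads, informally,
\begin{equation}\label{eq:LX}
\text{test loss}-\text{training loss}\ \lesssim\
\sqrt{\frac1n\sum_{l=1}^L(d_l+d_{l-1})\,d_{\rm eff}\big(F_{l-1}F_{l-1}^\top\big)} .
\end{equation}
The sum is their \emph{Riemannian Dimension}. The effective dimension $d_{\rm eff}$ counts, with logarithmic weights, the eigenvalues above a threshold. That threshold is tiny, because it is divided by the squared Lipschitz constant of the later layers. So \eqref{eq:LX} avoids a polynomial dependence on products of norms only if the spectrum decays \emph{faster than any power}. Li and Xu take rapid decay as a hypothesis, observe compression under SGD with momentum and weight decay, and ask which algorithms cause it.

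We prove that, for analytic activations, this optimizer causes it on all data. Let $r(\eps)$ be the least dimension of a subspace that contains the features of a hidden layer up to error $\eps$, for all inputs at once. Let $\tau$ be the training time, measured in weight-decay time constants. Informally, if the neurons and the training signals stay bounded, then
\begin{equation}\label{eq:informal}
\tau\ge10\log\frac1\eps\qquad\Longrightarrow\qquad r(\eps)\le\eps^{-o(1)},
\end{equation}
where the $o(1)$ does not depend on any dimension of the problem. The norm constraint imposed by weight decay does not explain this, since layers obeying the same norm bounds can have $r(\eps)\gtrsim\eps^{-2}$.

The reason for \eqref{eq:informal} is a feedback loop. The weights are an average of past updates, and the updates are analytic functions of past weights. We show that each trip around this loop improves the spectral decay by a fixed amount. Weight decay erases the initialization, which is the only part of the weights that has not been around the loop.

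\paragraph{Scope.}
The activations covered include $\tanh$, GELU and SiLU. The conclusion is false for ReLU (Theorem~\ref{thm:lower}), so our results do not explain the ReLU experiments of \cite{LX}. The constants behind \eqref{eq:informal} are very large, and it should be read as an asymptotic law. Under a Frobenius bound on the weights they become polynomial (Theorem~\ref{thm:standard}). We make no claim that the training loss becomes small.

\subsection{Organization and Contributions}
Section~\ref{sec:nature} states the compression theorems for one layer, Section~\ref{sec:principles} gives the structural principles behind them, and Section~\ref{sec:gen} treats whole networks. Related work is in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:principles}--\ref{app:gen}.

\paragraph{A Dimension-Free Compression Law.}
Theorem~\ref{thm:main} proves \eqref{eq:informal} with an exponent of order $\log\log\log(1/\eps)/\log\log(1/\eps)$. Theorem~\ref{thm:lower} constructs training runs with an exponent of order $1/\log\log(1/\eps)$. The two agree up to the triple logarithm.

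\paragraph{A Calculus of Spectral Decay.}
We measure low-rank approximation in the factorization norm $\gamma_2$. In this norm, averaging gains half an order of decay and entrywise analytic maps lose almost nothing. These rules also pass through the coordinatewise normalization of AdamW.

\paragraph{Unconditional Bounds for Deep Networks.}
For deep networks with bounded activations in the mean-field scaling, no hypothesis on the trajectory is needed. For every $p>0$, the trained network is uniformly $\eps$-close to one of width $O(\eps^{-p})$, and its pointwise dimension is $O(d_0\eps^{-p})$ (Theorem~\ref{thm:deep}). This gives a nearly parametric generalization bound at any width (Corollary~\ref{cor:gen}).

\section{The Nature of Feature Compression}\label{sec:nature}

\subsection{Layer and Optimizer Setup}
Consider a hidden layer with $d$ neurons, placed anywhere in a network:
\[
f\ \longmapsto\ W^{\rm out}\,\omega^{-1}\sigma(\omega W^{\rm in}f).
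\]
The choice $\omega=1$ is the standard parametrization, and $\omega=\sqrt d$ is the mean-field scaling. Neuron $j$ is the vector $\theta(j)=(w_j,a_j)$ formed from row $j$ of $\omega W^{\rm in}$ and column $j$ of $\omega W^{\rm out}$.

A training example reaches the layer through its input $f$ and through the gradient $b$ of its loss with respect to the layer's output. SGD with step sizes $\eta_t$, momentum $\beta\in[0,1)$ and weight decay $\lambda>0$ moves every neuron by the same rule:
\begin{align}
\theta_{t+1}&=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta_t(g_t+\lambda\theta_t),\qquad 0\le t<T,\label{eq:sgd}\\
g_t&=\operatorname*{avg}_{(f,b)\in\text{batch }t}
\Big(\sigma'(\ip wf)\ip ab\,f,\ \ \sigma(\ip wf)\,b\Big),\qquad (w,a)=\theta_t.\label{eq:grad}
\end{align}
We treat the pairs $(f,b)$ as an arbitrary sequence. The data, the loss and the rest of the architecture therefore play no further role. Time $0$ may be any moment of training.

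Define the decay per step and the \emph{training age} by
\[
\mu_t=\frac{\eta_t\lambda}{1-\beta},\qquad \tau=\sum_{t<T}\mu_t .
\]
We assume throughout that $\mu_t\le(1-\beta)/5$. The \emph{state} of a neuron is $z_t=(\theta_t-u_t,\,u_t)$, where $u_t=\beta(\theta_{t-1}-\theta_t)/(1-\beta)$. Without momentum it is $(\theta_t,0)$.

\begin{definition}[Bounded Signals]\label{def:signals}
A run has \emph{input bound} $B$ and \emph{drive ratio} $s\ge1$ if every training input to the layer satisfies $\|f\|\le B$, and every interval $I$ of steps satisfies
\[
\sum_{t\in I}\mu_t\operatorname*{avg}_{\text{batch }t}\frac{\|b\|}{\lambda}\ \le\ s\Big(1+\sum_{t\in I}\mu_t\Big).
\]
\end{definition}

Both numbers can be read from the training log. The drive ratio compares the backpropagated signals that actually occur with the weight decay, so it involves no worst-case Lipschitz constant. It need not grow as $\lambda\to0$, because $b$ contains the derivative of the loss.

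\begin{definition}[Uniform Effective Rank]\label{def:rank}
At time $T$, consider the activation vectors $(\sigma(\ip{w_j}f))_{j\le d}$ with $\|f\|\le B$, and the vectors $(\ip x{\theta(j)})_{j\le d}$ with $\|x\|\le1$. For $q\in\{2,\infty\}$, let $r_q(\eps)$ be the least dimension of a subspace of $\R^d$ that is within $\ell_q$-distance $\eps$ of all these vectors.
\end{definition}

One subspace must serve every input. The feature vector is the activation vector divided by $\omega$. Hence, under \emph{any} distribution of inputs with $\|f\|\le B$, the second-moment matrix $\Sigma$ of the features satisfies
\begin{equation}\label{eq:tail}
\sum_{k>r_2(\omega\eps)}\lambda_k(\Sigma)\le\eps^2,\qquad\text{and}\qquad r_2(\sqrt d\,\eps)\le r_\infty(\eps).
\end{equation}
Likewise, $W^{\rm in}$ and $W^{\rm out}$ have at most $r_2(\omega\eps)$ singular values above $\eps$. Thus $r_\infty$ is the relevant quantity in the mean-field scaling, and $r_2$ in the standard parametrization.

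\subsection{Weight Decay Compresses Faster Than Any Power}

\begin{theorem}[Superpolynomial Feature Compression]\label{thm:main}
Let $\sigma$ be real-analytic. Consider a run of \eqref{eq:sgd} with input bound $B$ and drive ratio $s$, in which $\|z_t(j)\|\le\rho$ for all $t$ and $j$. For every $\alpha\ge1$ and $\eps\in(0,1)$,
\[
\tau\ge5\log\frac A\eps\quad\Longrightarrow\quad r_\infty(\eps)\le\Big(\frac A\eps\Big)^{1/\alpha},
\qquad\text{where }\log A=(C_0s\alpha)^{C\alpha}.
\]
Here $C$ is absolute and $C_0$ depends only on $(\sigma,B,\rho)$. In particular, if $\eps$ is below a threshold depending only on $(\sigma,B,\rho,s)$, and $\tau\ge10\log(1/\eps)$, then
\begin{equation}\label{eq:rate}
r_\infty(\eps)\le\eps^{-C'\log\log\log(1/\eps)/\log\log(1/\eps)}
\end{equation}
with an absolute constant $C'$.
\end{theorem}

In the standard parametrization, weight decay penalizes the sum of the squared neuron norms. Under a bound on this sum, every exponent is reached with a polynomial constant.

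\begin{theorem}[Polynomial Constants under a Frobenius Bound]\label{thm:standard}
Let $\sigma$ be real-analytic with $\sigma(0)=0$. Consider a run with input bound $B$ and drive ratio $s$, in which $\sum_j\|z_t(j)\|^2\le R^2$ for all $t$, where $R\ge1$. For every integer $m\ge1$ there is $C_m$, depending only on $(\sigma,B,m)$, such that for $\eps\in(0,1/2]$ and $\tau\ge C_m\log(sR/\eps)$,
\[
r_2(\eps)\ \le\ \eps^{-1/m}+C_m\,s^{16m+3}R^2\log\frac{sR}\eps .
\]
\end{theorem}

The next theorem shows that \eqref{eq:rate} is nearly optimal, and that both smoothness and training are needed.

\begin{theorem}[Lower Bounds and Scope of Tightness]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently small $\eps$, with $B=1$ and $\rho,s\le C$. Each lower bound holds for the activation vectors alone.
\begin{enumerate}
\item[(a)] \emph{\textbf{The rate.}} Let $\sigma(u)=u^3$. There are runs of \eqref{eq:sgd} on two-layer networks, with arbitrarily large $\tau$, such that $r_\infty(\eps)\ge\eps^{-c/\log\log(1/\eps)}$.
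\item[(b)] \emph{\textbf{ReLU.}} Some two-layer ReLU network is a fixed point of full-batch gradient descent with weight decay and has $r_\infty(\eps)\ge c\eps^{-1/2}$.
\item[(c)] \emph{\textbf{Norm bounds alone.}} Some untrained $\tanh$ layer with $\|\theta(j)\|\le1$ has $r_\infty(\eps)\ge c\eps^{-2}$.
\end{enumerate}
\end{theorem}

\paragraph{Theorem~\ref{thm:lower} identifies the spectral hypothesis that training guarantees.}
Earlier analyses posit either a power law \cite{Suzuki} or exponential decay \cite[Example~1]{LX}. The guarantee lies strictly between them. Every power law is eventually beaten, while part (a) rules out a general exponential or stretched-exponential bound.

\section{Structural Principles of Training}\label{sec:principles}

\subsection{Measuring Spectral Decay}
Our matrices have a finite row set $J$, which indexes neurons, and an arbitrary column set. Define the factorization norm and the associated approximation error by
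\begin{align*}
\gamma_2(Z)&=\inf\Big\{\max_j\|u_j\|\sup_i\|v_i\|:\ Z(j,i)=\ip{u_j}{v_i}\Big\},\\
E_k(Z)&=\inf\{\gamma_2(Z-Z'):\ \rank Z'<k\},\qquad k\in(0,\infty).
\end{align*}
Note that $E_k(Z)=\gamma_2(Z)$ for $k\le1$. We use the following standard facts \cite{LMSS}, which follow from direct sums and tensor products of factorizations.
\begin{itemize}
\item $\gamma_2$ is a norm, and $\sup|Z(j,i)|\le\gamma_2(Z)\le\sqrt{|J|}\sup|Z(j,i)|$.
\item Both $\gamma_2$ and rank are submultiplicative under entrywise products.
\item Neither increases if rows are selected, repeated or multiplied by numbers in $[-1,1]$. Neither increases if the columns are replaced by linear combinations of columns whose coefficients have $\ell_1$-norm at most one.
\item $E_{k+k'}(Z+Z')\le E_k(Z)+E_{k'}(Z')$.
\end{itemize}

\subsection{Averaging Gains Half an Order}

\begin{lemma}[Averaging]\label{lem:avg}
Let $p$ be a probability vector on the finitely many columns of $G$. Let $Z(j,x)=\sum_ip_i\,c(x,i)\,G(j,i)$, where $\sum_ip_i\,c(x,i)^2\le1$ for every $x$. Then
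\[
E_{2k}(Z)\le k^{-1/2}E_k(G)\qquad\text{for all }k>0 .
\]
\end{lemma}

This is the first structural principle: \emph{accumulated updates decay faster than the updates themselves}. The gain multiplies the decay that is already present, so it can be collected repeatedly.

\subsection{Analytic Maps Lose Almost Nothing}
Let $K\ge1$. Call a function $\psi$ \emph{$K$-regular} on a set $\mathcal D\subset\R^2$ if it is bounded by $K$ and $K$-Lipschitz on $\mathcal D$, and if, at each point of $\mathcal D$, its partial derivatives of order $m\ge1$ are bounded by $m!\,K^m$ and its Taylor series represents it at $\ell_\infty$-distance less than $1/(2K)$. A real-analytic function is $K$-regular on a compact set for some $K$.

In the next two lemmas, each output column $i$ is computed from two input columns $i^1,i^2$. For $\alpha>0$ and $\zeta\in(0,1/4]$, put
\[
Q(\alpha,\zeta)=24K\Big(\frac{36}\zeta\Big)^{\alpha}\Big(1+\frac2{\zeta\alpha}\Big).
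\]

\begin{lemma}[Local Chart]\label{lem:series}
Let $Q=Q(\alpha,\zeta)$. Suppose that $E_k(Y)\le Ak^{-\alpha}+\varphi$ for all $k>0$, where $A,\varphi>0$ and $A+\varphi\le1/Q$. Let
\[
\Gamma(j,i)=\sum_{m\ge1}\chi_j^{m-1}\sum_{\iota\in\{1,2\}^m}c_{\iota,i}\prod_{e=1}^mY(j,i^{\iota_e}),
\qquad|\chi_j|\le1,\quad|c_{\iota,i}|\le K^m .
\]
Then $E_k(\Gamma)\le Q\big(Ak^{-(1-2\zeta)\alpha}+\varphi\big)$ for all $k>0$.
\end{lemma}

To remove the smallness condition, we group similar neurons. A set of rows is a \emph{$\delta$-cell} of $Z$ if, for one of its rows $j_0$, the matrix $Z(j,i)-Z(j_0,i)$ restricted to the set has $\gamma_2$-norm at most $\delta$.

\begin{lemma}[From Local Charts to a Global Bound]\label{lem:comp}
Let $G(j,i)=\psi_i(Z(j,i^1),Z(j,i^2))$, where $\psi_i$ is $K$-regular on a set containing its arguments. Let $A\ge1$, $Q=Q((1-\zeta)\alpha,\zeta)$ and $\delta=(4AQ)^{-1/\zeta}$. Suppose that $E_k(Z)\le A(k^{-\alpha}+\varphi)$ for all $k>0$, where $0<\varphi\le\delta$. If the rows can be partitioned into $N$ $\delta$-cells, then
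\[
E_k(G)\le AQ(2N)^{1+\alpha}\big(k^{-(1-3\zeta)\alpha}+\varphi\big)\qquad\text{for all }k>0 .
\]
If $\varphi\le\delta/(8A)$, such a partition exists with $N$ bounded in terms of $(A,\alpha,\delta)$.
\end{lemma}

This is the second structural principle: \emph{an analytic nonlinearity changes the constant but nearly preserves the exponent}. With a loss of $1/4$ here and a gain of $1/2$ in Lemma~\ref{lem:avg}, weights with exponent $\alpha$ must in fact have exponent $\alpha+1/4$.

To start this induction and control its constants, we count cells by the squeezing method of dissipative dynamics (Lemma~\ref{lem:count}). It gives $O(\delta^{-D})$ cells, with $D$ polynomial in $s$. Such a count yields only the exponent $1/D$, as the set $\{k^{-1/D}e_k:k\ge1\}$ shows. The passage from $1/D$ to every exponent comes from the two principles.

\section{Generalization Bounds and Implications}\label{sec:gen}

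\subsection{Unconditional Compression of Deep Networks}
Let $\sigma$ be real-analytic with $|\sigma|\le1$ and $|\sigma'|\le1$, for example $\tanh$. Consider the network
\[
\phi_0(x)=x\in[-1,1]^{d_0},\qquad
\phi_l=\sigma\Big(\frac{U_l\phi_{l-1}}{d_{l-1}}\Big)\quad(1\le l<L),\qquad
F=\frac{U_L\phi_{L-1}}{d_{L-1}}\in\R .
\]
Let $\bar d=\max\{2,d_0,\dots,d_{L-1}\}$. The initial entries of the $U_l$ are arbitrary numbers in $[-\bar d,\bar d]$. This includes the scales of both mean-field and maximal-update initialization \cite{MMN,YH}.

The batches are arbitrary, and each training loss is differentiable and $1$-Lipschitz in $F$. Let $g_t$ be the batch gradient, with the block of $U_l$ multiplied by $d_ld_{l-1}$. All layers are trained, starting from zero momentum, by one of two optimizers. The first is \eqref{eq:sgd}. The second is AdamW \cite{LH} with its stabilizer $\epsilon_0>0$ inside the square root, acting entrywise:
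\begin{equation}\label{eq:adam}
\begin{gathered}
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\\
U_{t+1}=(1-\mu)U_t-\eta\Psi_t,\qquad\Psi_t=\frac{m_{t+1}}{\sqrt{v_{t+1}+\epsilon_0}} .
\end{gathered}
\end{equation}
For AdamW we take a constant step size with $\mu=\eta\lambda\le(1-\max\{\beta_1,\beta_2\})/5$, and put $\tau=\mu T$.

\begin{theorem}[Compression of Trained Deep Networks]\label{thm:deep}
For every $p\in(0,1]$ there is $C$, depending only on $(p,L,\sigma,\lambda,\epsilon_0)$, such that the following hold for every $\eps\in(0,1/2]$ and every run with $\tau\ge C\log(\bar d/\eps)$.
\begin{enumerate}
\item[(a)] Every hidden layer has $r_\infty(\eps)\le C\eps^{-p}$, with $B=1$ for the inputs $\phi_{l-1}/\sqrt{d_{l-1}}$.
\item[(b)] Some network with the same depth and activation, and with at most $C\eps^{-p}$ neurons per hidden layer, is within $\eps$ of $F$ on all of $[-1,1]^{d_0}$.
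\item[(c)] $F$ is uniformly within $\eps$ of a member of a set $\mathcal N_\eps$ with $\log|\mathcal N_\eps|\le Cd_0\eps^{-p}$. This set does not depend on the run or on the hidden widths.
\end{enumerate}
\end{theorem}

In the language of \cite{LX}, part (c) says that the uniform prior on $\mathcal N_\eps$ gives every trained network pointwise dimension at most $Cd_0\eps^{-p}$ at scale $\eps$, in the supremum metric.

\begin{corollary}[Nearly Parametric Generalization]\label{cor:gen}
Let $\ell\in[0,1]$ be a loss that is $\kappa$-Lipschitz in the network output, where $\kappa\ge1$. Let $\mathcal L$ and $\widehat{\mathcal L}$ be its population mean and its mean on $n\ge2$ i.i.d.\ examples. Fix $p\in(0,1]$. With probability at least $1-\delta$, simultaneously for all runs with $\tau\ge C\log(\bar d\kappa n)$,
\[
\mathcal L(F)\le\widehat{\mathcal L}(F)+C\sqrt{\widehat{\mathcal L}(F)\,\Xi}+C\,\Xi,
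\qquad\Xi=\frac{d_0(\kappa n)^p+\log(1/\delta)}n,
\]
where $C$ has the same dependence as in Theorem~\ref{thm:deep}.
\end{corollary}

\subsection{Implicit Bias toward Low Riemannian Dimension}
The unconditional bound of \cite{LX} charges a hidden layer for each eigenvalue of $\Sigma_S+\Sigma_{\mathbb P}$ that is at least $\eps^2/(2L\bar M^2R_W^2)$. These are the empirical and population second-moment matrices of its features, $\bar M$ is a Lipschitz constant of the later layers, and $R_W$ is a Frobenius radius of the weights. Suppose that the inputs to the layer have norm at most $B$ on the support of the data. By \eqref{eq:tail}, the number of charged eigenvalues is at most
\[
r_2\Big(\frac{\omega\eps}{3\sqrt L\,\bar MR_W}\Big).
\]
Under Theorem~\ref{thm:standard}, once $\tau$ is large enough for this accuracy, $\bar M$ enters only through $\bar M^{1/m}$ and $\log\bar M$, for any fixed $m$. Training therefore supplies the weak dependence on products of norms that \eqref{eq:LX} was designed to exploit.

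Under Theorem~\ref{thm:deep}, the normalized weights $U_l/\sqrt{d_ld_{l-1}}$ have bounded Frobenius norms (Appendix~\ref{app:gen}). So $\bar M$ and $R_W$ are bounded, and every hidden layer has effective dimension $O(\eps^{-p})$ for every $p>0$.

\subsection{Comparison with Norm, Rank, and Compression Bounds}

\paragraph{Norm bounds.}
At fixed weight norms, these scale as $\kappa/\sqrt n$ \cite{GRS}. Corollary~\ref{cor:gen} replaces $\kappa$ by $\sqrt{d_0}\,(\kappa n)^{p/2}$. It remains informative for margins $1/\kappa$ as small as any inverse power of $n$. Norm bounds can be smaller when $\kappa^2\ll d_0$.

\paragraph{Rank bounds for SGD.}
Galanti et al.\ \cite{Galanti} bound the $\eps$-rank of a weight matrix by $O(\text{batch size}\cdot\log(1/\eps)/(\eta\lambda))$, by counting the examples that have not yet been forgotten. Their bound allows ReLU and has a better dependence on $\eps$. It diverges for large batches or small steps, and it concerns weights. Our bounds are uniform in both parameters and also control the nonlinear features.

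\paragraph{Compression bounds.}
Sampling neurons gives width $O(\eps^{-2})$ in mean square for one hidden layer \cite{Barron}. For analytic activations, Wang, Wang and Ziyin \cite{WWZ} obtain width $O(\log^{d_0}(1/\eps))$ in the uniform norm, with an exponent equal to the input dimension. For trained networks, Theorem~\ref{thm:deep}(b) is both faster than any power and free of $d_0$.

\section{Conclusion}
For analytic activations, rapid spectral decay of learned features follows from training with weight decay. It requires no low-dimensional structure in the data and no convergence. Several questions remain. The upper and lower exponents differ by a triple logarithm. The lower bound uses designed batches of growing size, and i.i.d.\ batches may compress faster. Finally, a comparable theory for ReLU must use further properties of the data or of the solution reached.

\appendix

\section{Related Works}\label{app:related}

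\paragraph{Generalization from Feature Spectra.}
Suzuki and coauthors \cite{SuzukiPrune,Suzuki} derive pruning and generalization bounds from the eigenvalues of layerwise covariances. Li and Xu \cite{LX} obtain pointwise bounds from the same eigenvalues and pose the implicit-bias question studied here. These works assume or measure the decay.

\paragraph{Low-Rank Bias.}
The closest result on trajectories is \cite{Galanti}, whose observation that weight decay forgets old updates we also use. Other results concern norm minimizers at large depth \cite{TVS,Jacot}, Gaussian inputs with low-dimensional targets \cite{MH}, or two-layer ReLU networks on a finite data set \cite{LJM}. That all neurons of a layer move by one common map is the basis of mean-field theory \cite{MMN}, and is used in \cite{YPCZ} to study the topology of the neuron set.

\paragraph{Mathematical Background.}
Lemma~\ref{lem:count} is a form of the squeezing argument for dissipative equations, which goes back to Foias and Prodi and to Ladyzhenskaya; see \cite{EFNT}. Cohen and DeVore \cite{CD} localize and expand in Taylor series to show that holomorphic maps preserve the decay of Kolmogorov widths, with a loss of more than one in the exponent. Lemmas~\ref{lem:series} and~\ref{lem:comp} follow that plan with an arbitrarily small loss, which is essential because our gain is only $1/2$. The change of variables for momentum is standard \cite{GFJ}. Selecting neurons by a maximum-volume submatrix, as in our proof of Theorem~\ref{thm:deep}(b), appears in \cite{WWZ}.

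\section{Proofs for the Structural Principles (Section~\ref{sec:principles})}\label{app:principles}

\subsection{Proof of Lemma~\ref{lem:avg}}
Write $G(j,i)=G'(j,i)+\ip{u_j}{v_i}$, where $\rank G'<k$, $\|v_i\|\le1$, and $\max_j\|u_j\|$ is arbitrarily close to $E_k(G)$. The matrix $\sum_ip_iv_iv_i^\top$ has trace at most one, so fewer than $k$ of its eigenvalues exceed $1/k$. Let $\Pi$ project onto their eigenspace.

The contributions of $G'$ and of $\ip{u_j}{\Pi v_i}$ to $Z$ each have rank less than $k$. The remainder is $\ip{u_j}{y_x}$, where $y_x=\sum_ip_ic(x,i)(I-\Pi)v_i$. For every unit vector $y$, Cauchy--Schwarz gives
\[
\ip y{y_x}^2\le\sum_ip_i\ip y{(I-\Pi)v_i}^2\le1/k .
\]
Hence $\|y_x\|\le k^{-1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:series}}
It suffices to treat $k\ge1$.

\paragraph{Step 1: Dyadic Decomposition.}
For $\ell\ge0$ choose $Y^{(\ell)}$ of rank less than $2^\ell$ with $\gamma_2(Y-Y^{(\ell)})\le2A2^{-\ell\alpha}+\varphi$. In particular $Y^{(0)}=0$. Let $\ell_*$ be the first index with $A2^{-\ell_*\alpha}\le\varphi$, and put $Y_\ell=Y^{(\ell+1)}-Y^{(\ell)}$ for $\ell<\ell_*$. Then
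\[
\rank Y_\ell\le3\cdot2^\ell,\qquad\gamma_2(Y_\ell)\le6A2^{-\ell\alpha},\qquad\gamma_2(Y-Y^{(\ell_*)})\le3\varphi .
\]
Both $Y$ and $Y^{(\ell_*)}$ have norm at most $4(A+\varphi)\le1/(4K)$. Replacing $Y$ by $Y^{(\ell_*)}=\sum_{\ell<\ell_*}Y_\ell$ therefore changes $\Gamma$ in norm by at most
\[
\sum_{m\ge1}(2K)^m\,m\,(4K)^{1-m}\,3\varphi=24K\varphi\le Q\varphi .
\]

\paragraph{Step 2: Truncating the Expansion.}
After this replacement, multiply out the products. The term indexed by $(m,\iota,\ell_1,\dots,\ell_m)$ has rank at most $\prod_e(3\cdot2^{\ell_e})$ and norm at most $\prod_e(6KA2^{-\ell_e\alpha})$. Give it the weight $\varpi=\prod_e(36\cdot2^{\ell_e}/\zeta)$, and keep it if $\varpi^{1+\zeta}\le k$.

For kept terms, $1\le k\varpi^{-1-\zeta}$. Since $\sum_\ell2^{-\zeta\ell}\le2/\zeta$, their total rank is at most
\[
k\sum_{m\ge1}\Big(2\cdot3\cdot\frac\zeta{36}\sum_{\ell\ge0}2^{-\zeta\ell}\Big)^m\le k\sum_{m\ge1}3^{-m}<k .
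\]
For discarded terms, $1\le(\varpi k^{-1/(1+\zeta)})^{(1-\zeta)\alpha}$. Since $\sum_\ell2^{-\zeta\alpha\ell}\le1+2/(\zeta\alpha)$, their total norm is at most
\[
k^{-\frac{1-\zeta}{1+\zeta}\alpha}\sum_{m\ge1}\Big(12KA\Big(\frac{36}\zeta\Big)^\alpha\sum_{\ell\ge0}2^{-\zeta\alpha\ell}\Big)^m
\le k^{-(1-2\zeta)\alpha}\sum_{m\ge1}\Big(\frac{QA}2\Big)^m\le QAk^{-(1-2\zeta)\alpha}.
\]
Adding the error from Step 1 proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
On one cell, let $Y(j,i)=Z(j,i)-Z(j_0,i)$. Subtracting a fixed row does not increase rank and at most doubles $\gamma_2$. Hence
\[
E_k(Y)\le\min\{\delta,2Ak^{-\alpha}\}+2A\varphi\le2A\delta^\zeta k^{-(1-\zeta)\alpha}+2A\varphi .
\]
Here $2A\delta^\zeta=1/(2Q)$ and $2A\varphi\le1/(2Q)$.

Expand each $\psi_i$ around its argument in row $j_0$. The constant term has rank at most one and norm at most $K$. Lemma~\ref{lem:series}, with $\chi_j=1$, applies to the rest. With $\alpha'=(1-3\zeta)\alpha$, the restriction of $G$ to the cell therefore has
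\[
E_k\le(K+1)(k/2)^{-\alpha'}+2AQ\varphi .
\]
Using this at $k/N$ and summing over the cells proves the first claim.

For the second claim, choose an integer $k$ with $Ak^{-\alpha}\le\delta/8$, and then $Z'$ of rank less than $k$ with $\gamma_2(Z-Z')\le\delta/3$. Since $\gamma_2(Z')<3A$, it has a factorization with $\|u_j\|\le3A$ and $\|v_i\|\le1$. Projecting the $u_j$ onto the span of the $v_i$, and then the $v_i$ onto the span of the new $u_j$, places this factorization in $\R^k$. Partition the $u_j$ into at most $(CA/\delta)^k$ sets of diameter $\delta/3$. Each is a $\delta$-cell of $Z$. \qed

\subsection{Counting Cells}
For a pair of neurons, $\Delta$ denotes the difference of a quantity between them.

\begin{lemma}[Squeezing]\label{lem:count}
Let $M\ge2$ and $M_0\ge1$. For $h\ge0$, let $\mathsf d_h\le M$ be semi-metrics on $J$. For $h\ge1$, let $\xi_h$ map $J$ into a Euclidean space, and let $P_h$ be a linear map on that space with Hilbert--Schmidt norm at most $M$. Suppose that every pair of neurons satisfies
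\begin{equation}\label{eq:squeeze}
\begin{gathered}
\|P_h\Delta\xi_h\|\le M_0\mathsf d_{h-1},\qquad
\|\Delta\xi_h\|\le M\big(\mathsf d_{h-1}+\|P_h\Delta\xi_h\|\big),\\
\mathsf d_h\le e^{-1}\mathsf d_{h-1}+M\|P_h\Delta\xi_h\| .
\end{gathered}
\end{equation}
Let $D=CM^6\log(MM_0)$, with $C$ absolute. For all integers $0\le m<h$, the set $J$ splits into at most $2^{Dm}$ sets on which $\|\Delta\xi_h\|\le M^2(1+M_0)2^{-m}$.
\end{lemma}

\begin{proof}
Consider a set of $\mathsf d_{h-1}$-diameter at most $\delta$. Choose an orthogonal projector $\Pi$ of rank at most $1600M^6$ with $\|(I-\Pi)P_h\|_{\rm op}\le1/(40M^2)$. The image of the set under $\Pi P_h\xi_h$ has diameter at most $M_0\delta$. It therefore splits into at most $2^D$ pieces of diameter at most $\delta/(20M)$.

For a pair in one piece, $x=M\|P_h\Delta\xi_h\|$ satisfies
\[
x\le\frac\delta{20}+\frac{\|\Delta\xi_h\|}{40M}\le\frac\delta{20}+\frac{\delta+x}{40}.
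\]
Thus $x\le\delta/13$ and $\mathsf d_h\le\delta/2$. Applying this step $m$ times, starting at index $h-1-m$, gives at most $2^{Dm}$ sets of $\mathsf d_{h-1}$-diameter at most $M2^{-m}$. The first two inequalities in \eqref{eq:squeeze} finish the proof.
\end{proof}

\section{Proofs for Feature Compression (Section~\ref{sec:nature})}\label{app:nature}

\subsection{A Normal Form for Training}\label{app:normal}
Write $z_t=(y_t,u_t)$, so that $\theta_t=y_t+u_t$. Substitution in \eqref{eq:sgd} gives
\begin{equation}\label{eq:state}
z_{t+1}=\Lambda_tz_t+\frac{\mu_t}\lambda(-g_t,\beta g_t),\qquad
\Lambda_t(y,u)=\big((1-\mu_t)y-\mu_tu,\ \beta(\mu_ty+(1+\mu_t)u)\big).
\end{equation}
Write $\mu=\mu_t$. Convexity, Cauchy--Schwarz and $\beta\le1-5\mu$ give
\begin{align*}
\|(1-\mu)y-\mu u\|^2&\le(1-\mu)\|y\|^2+\mu\|u\|^2,\\
\beta^2\|\mu y+(1+\mu)u\|^2&\le\beta^2(1+5\mu)\big(\tfrac\mu4\|y\|^2+(1+\mu)\|u\|^2\big)
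\le\tfrac\mu4\|y\|^2+(1-4\mu)\|u\|^2 .
\end{align*}
Adding these shows that $\|\Lambda_t\|_{\rm op}\le e^{-3\mu_t/8}$.

Working backward from $T$, cut the steps into \emph{blocks} on which $\sum\mu_t\in[8/3,3]$, and discard the remainder. Block $h$ consists of the steps $t_{h-1}\le t<t_h$, for $1\le h\le H$, with $t_H=T$. The product of the $\Lambda_t$ over a block has norm at most $e^{-1}$. Also $H\ge\tau/3-1$, so $2^{-H}\le2e^{-\tau/5}$.

Each example contributes two terms to \eqref{eq:grad}, and each term is a fixed vector times a function of $\ip wf$ and $\ip ab$. Give each term an index $i$, its time $t(i)$, and the weight $p_i=\mu_t\|b\|/(8\lambda\,|\text{batch }t|)$. After dividing $z$ by $\rho$, we obtain
\begin{equation}\label{eq:normal}
z_{t+1}(j)=\Lambda_tz_t(j)+\sum_{i:\,t(i)=t}p_i\,G(j,i)\,x_i,\qquad
G(j,i)=\psi_i\big(\ip{x_i^1}{z_t(j)},\ip{x_i^2}{z_t(j)}\big).
\end{equation}
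The vectors $x_i,x_i^1,x_i^2$ and $z_t(j)$ have norm at most one. The $\psi_i$ are $K$-regular on $[-1,1]^2$, with $K=K(\sigma,B,\rho)$. By Definition~\ref{def:signals}, the $p_i$ sum to at most $s$ over each block. We enlarge $K$ so that the vectors in Definition~\ref{def:rank} are also $K$-regular functions of unit linear functionals of $z_T$.

Let $G_h$ consist of the columns of $G$ in block $h$. Let $Z_h(j;t,x)=\ip x{z_t(j)}$, with columns indexed by $t_{h-1}\le t\le t_h$ and $\|x\|\le1$. Define
\[
\xi_h(j)=\big(z_{t_{h-1}}(j),\ (\sqrt{p_i}\,G(j,i))_{i\in\text{block }h}\big).
\]
Unrolling \eqref{eq:normal} within the block gives vectors $c_{t,x}$, independent of $j$, such that
\begin{equation}\label{eq:factor}
Z_h(j;t,x)=\ip{\xi_h(j)}{c_{t,x}},\qquad\|c_{t,x}\|\le\sqrt{1+s}\le\sqrt{2s}.
\end{equation}
Since $\|\xi_h(j)\|^2\le1+sK^2$, we have $\gamma_2(Z_h)\le2sK$.

\begin{lemma}[One Pass through the Optimizer]\label{lem:pass}
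Assume the first identity in \eqref{eq:normal}, and let $\|z_{t_{h_0}}(j)\|\le\varrho$ for all $j$. Let $\alpha\ge0$, and suppose that $E_k(G_h)\le A(k^{-\alpha}+2^{-h})$ for all $h>h_0$ and $k>0$. Then, for the same $h$ and $k$,
\[
E_k(Z_h)\le\big(\varrho\,e^{h_0+1}+sA(C+C\alpha)^{2\alpha+2}\big)\big(k^{-\alpha-1/2}+2^{-h}\big).
\]
\end{lemma}

\begin{proof}
Assume $k\ge1$, and unroll the recursion back to $t_{h_0}$. The initial state contributes a matrix of norm at most $\varrho e^{h_0+1-h}$. Block $h-\nu$ contributes a matrix $X_\nu=\sum_ip_i\,c(t,x,i)\,G(j,i)$, with $|c(t,x,i)|\le e^{1-\nu}$.

Put $k_\nu=k/(4(\nu+1)^2)$, so that $\sum_\nu2k_\nu<k$. Lemma~\ref{lem:avg} gives
\[
E_{2k_\nu}(X_\nu)\le se^{1-\nu}k_\nu^{-1/2}A\big(k_\nu^{-\alpha}+2^{\nu-h}\big).
\]
Sum over $\nu$, using $\sum_\nu e^{-\nu}(2\nu+2)^{2\alpha+1}\le(C+C\alpha)^{2\alpha+2}$ and $\sum_\nu(2/e)^\nu(\nu+1)<\infty$.
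\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\mathcal P(\alpha,A)$ be the statement that $E_k(Z_h)\le A(k^{-\alpha}+2^{-h})$ for all $1\le h\le H$ and $k>0$.

\paragraph{Step 1: Cells and a First Exponent.}
We apply Lemma~\ref{lem:count} with $\mathsf d_h=\|\Delta z_{t_h}\|$. Let $P_h$ send $\xi_h$ to the list of numbers $\sqrt{p_i}\ip{x_i^\iota}{z_{t(i)}}$, for $i$ in block $h$ and $\iota=1,2$. By \eqref{eq:factor}, this is a linear map with Hilbert--Schmidt norm at most $2s$. Since the $\psi_i$ are $K$-Lipschitz,
\[
\|\Delta\xi_h\|\le\mathsf d_{h-1}+K\|P_h\Delta\xi_h\|,\qquad
\mathsf d_h\le e^{-1}\mathsf d_{h-1}+\sqrt sK\|P_h\Delta\xi_h\| .
\]
Within the block, Gr\"onwall's inequality gives $\|\Delta z_t\|\le e^{2sK}\mathsf d_{h-1}$. So \eqref{eq:squeeze} holds with $M=2sK$ and $M_0=\sqrt{2s}\,e^{2sK}$.

Consequently, for $0\le m<h$, the rows of $Z_h$ split into at most $2^{Dm}$ sets that are $(M_12^{-m})$-cells. Here $D\le CM^7$ and $M_1=\sqrt{2s}M^2(1+M_0)$. Replacing $\xi_h(j)$ in \eqref{eq:factor} by a representative of its set gives a matrix of rank at most $2^{Dm}$ within $M_12^{-m}$ of $Z_h$. Taking the largest $m<h$ with $2^{Dm}<k$, and using $\gamma_2(Z_h)\le M$ when $k\le1$, proves $\mathcal P(1/D,2M_1)$.

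\paragraph{Step 2: The Bootstrap.}
Assume $\mathcal P(\alpha,A)$ with $\alpha\ge1/D$ and $A\ge M_1$. Take $\zeta=1/(12(1+\alpha))$, let $Q$ and $\delta$ be as in Lemma~\ref{lem:comp}, and put $h_0=\lceil\log_2(M_1/\delta)\rceil$. Then
\[
\log Q\le C(1+\alpha)^2\log A,\qquad h_0\le C(1+\alpha)^3\log A .
\]
For $h>h_0$, Step 1 provides a partition into at most $2^{Dh_0}$ $\delta$-cells, and $2^{-h}\le\delta$. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:Gbound}
E_k(G_h)\le AQ\,2^{(Dh_0+1)(1+\alpha)}\big(k^{-(1-3\zeta)\alpha}+2^{-h}\big),
\qquad(1-3\zeta)\alpha\ge\alpha-\tfrac14 .
\end{equation}
Apply Lemma~\ref{lem:pass} for $h>h_0$, and use $\gamma_2(Z_h)\le M2^{h_0}2^{-h}$ for $h\le h_0$. This proves
\[
\mathcal P(\alpha+\tfrac14,A')\qquad\text{with}\qquad\log A'\le CD(1+\alpha)^4\log A .
\]

\paragraph{Step 3: Conclusion.}
Given $\alpha\ge1$, at most $4\alpha+2$ rounds reach the exponent $\alpha+1/4$. The argument for \eqref{eq:Gbound} then applies to the matrix whose columns are the vectors of Definition~\ref{def:rank}. That matrix is entrywise within $A''(k^{-\alpha}+e^{-\tau/5})$ of a matrix of rank less than $k$, where $\log A''\le(CM\alpha)^{C\alpha}$. If $H\le h_0$, this holds because its entries are bounded by $K$. Taking $A\ge2A''$ and $k=(A/\eps)^{1/\alpha}$ proves the first claim.

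For \eqref{eq:rate}, let $x=\log\log(1/\eps)$ and $\alpha=cx/\log x$, with a small absolute constant $c$. For small $\eps$ we have $\alpha\ge1$ and $C_0s\alpha\le x^2$. Hence $\log A\le x^{2C\alpha}\le e^x$, which means $A\le1/\eps$. The first claim gives $r_\infty(\eps)\le\eps^{-2/\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:standard}}
Use \eqref{eq:normal} with $\rho=1$. The recursion holds for all neurons, and we use regularity only for neurons in the unit ball. Now $\psi_i(0)=0$. Constants may depend on $(\sigma,B,m)$. Retain only the last $H=\lceil C\log(sR/\eps)\rceil$ blocks.

\paragraph{Step 1: Few Neurons Are Ever Large.}
Mark the initial time. Mark a new time whenever the sum of the $p_i$ since the last mark exceeds $1/(2K)$. There are at most $3KsH$ marks. Let $\rho_j$ be three times the largest value of $\|z_t(j)\|$ at a mark. Then
\[
\sum_j\rho_j^2\le S^2:=27KsHR^2 .
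\]
In the unit ball, $|G(j,i)|\le\sqrt2K\|z_t(j)\|$. So a state grows by a factor of at most $e^{1/\sqrt2}<3$ between a mark and any time before the next mark. Thus $\rho_j\le1$ implies $\|z_t(j)\|\le\rho_j$ at all retained times.

Put $\varrho=c\,s^{-8m-1}$, with $c>0$ small. At most $S^2/\varrho^2$ neurons have $\rho_j>\varrho$. We include their coordinate vectors in the approximating subspace. Neurons with $\rho_j=0$ can be ignored.

\paragraph{Step 2: One Chart for the Other Neurons.}
For the remaining rows, put $\chi_j=\rho_j/\varrho\le1$. Let $\widetilde Z_h$ and $\widetilde G_h$ be obtained by dividing row $j$ by $\chi_j$. The first identity in \eqref{eq:normal} still holds, and the rescaled states have norm at most $\varrho$. Expanding $\psi_i$ at zero expresses $\widetilde G_h$ as a series in $\widetilde Z_h$ of exactly the form in Lemma~\ref{lem:series}.

By \eqref{eq:factor}, $\gamma_2(\widetilde Z_h)\le3sK\varrho$. Summing the series gives $\gamma_2(\widetilde G_h)\le Cs\varrho$. Lemma~\ref{lem:pass}, with $h_0=0$ and $\alpha=0$, then gives
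\[
E_k(\widetilde Z_h)\le Cs^2\varrho\,(k^{-1/2}+2^{-h}).
\]
Now alternate Lemmas~\ref{lem:series} and~\ref{lem:pass}, with $\zeta$ small enough to lose at most $1/4$. Each round raises the exponent by $1/4$ and multiplies the constant by $Cs$. After $8m-1$ rounds, the exponent is $2m+1/4$ and the constant is $Cs^{8m+1}\varrho$. For small $c$, the smallness condition of Lemma~\ref{lem:series} holds in every round.

\paragraph{Step 3: Conclusion.}
Apply Lemma~\ref{lem:series} once more, to the vectors of Definition~\ref{def:rank}, and undo the scaling. This gives an approximation of rank less than $k$ with error at most $\chi_j(k^{-2m}+2^{-H})$ in row $j$. The Euclidean error of each column is at most $(S/\varrho)(k^{-2m}+2^{-H})$.

By the choice of $H$, this is at most $\eps$ for $k=(2S/(\varrho\eps))^{1/(2m)}$. Since $k\le\eps^{-1/m}+4S^2/\varrho^2$, we obtain $r_2(\eps)\le\eps^{-1/m}+5S^2/\varrho^2$, as claimed. \qed

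\subsection{Proof of Theorem~\ref{thm:lower}}
Suppose that $N$ orthogonal vectors, each with root-mean-square entry at least $A$, lie within $\ell_\infty$-distance $\eps$ of a subspace $V$. Evaluating the trace of the projector onto $V$ gives
\begin{equation}\label{eq:orth}
\dim V\ge N(1-\eps^2/A^2).
\end{equation}
For (a) and (b), take $F(x)=d^{-1}\sum_ja_j\sigma(\ip{w_j}x)$, the loss $-yF(x)$, and $\beta=0$, $\lambda=1$, $\eta=1/5$. With $\Phi(w)=\operatorname{avg}\,y\,\sigma(\ip wx)$ over the batch, one step is
\begin{equation}\label{eq:step}
w\leftarrow\tfrac45w+\tfrac15a\nabla\Phi(w),\qquad a\leftarrow\tfrac45a+\tfrac15\Phi(w).
\end{equation}

\paragraph{Part (a), Step 1: SGD Can Multiply.}
We have $48\,uvw=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3(\epsilon_1u+\epsilon_2v+\epsilon_3w)^3$. So every cubic form whose coefficients have $\ell_1$-norm $O(1)$ equals $\Phi$ for a batch with $\|x\|\le1$ and $\operatorname{avg}|y|=O(1)$. Such batches have drive ratio $O(1)$.

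Give every neuron $a=1$ and a coordinate $w_*=\sqrt3$. The term $3^{-3/2}w_*^3$, included in every $\Phi$, keeps both values fixed under \eqref{eq:step}.

Call a coordinate \emph{fresh} if it has not been used and is zero for all neurons. Add to $\Phi$ a term $5w_{\rm new}\,q(w)$, where $w_{\rm new}$ is fresh and $q$ is a quadratic form in used coordinates. This term and all its other partial derivatives vanish at the current neurons. Its only effect is to set $w_{\rm new}=q(w)$.

Thus one step can write any family of quadratic forms into fresh coordinates, provided that all their coefficients together have $\ell_1$-norm $O(1)$. Used coordinates other than $w_*$ are multiplied by $4/5$. We pair coordinates into complex registers, so that products of registers can be written in the same way.

\paragraph{Step 2: A Tree of Products.}
Let $k=2^\nu$. Index the neurons by the $d$-th roots of unity $\zeta$, where $d>2^{k+1}$ is odd. Initially one register holds $\zeta$. At each step, write the square of the latest register in this chain. At time $t$ a register then holds $\zeta_t=\zeta^{2^t}$. Squaring permutes the roots of unity. We may therefore run for an arbitrarily long time, relabel the neurons, and call the current time $0$.

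For a dyadic interval $I\subset\{0,\dots,k-1\}$ of length $2^h$, consider the $N_h=2^{2^h}$ monomials $\prod_{t\in I'}\zeta_t$ with $I'\subset I$. We arrange that registers hold these monomials, multiplied by a number $A_h$, at time $\max I+1+h$.

For $h=0$, write $w_*^2/3$ and $\zeta_tw_*/\sqrt3$, so that $A_0=1$. For $h\ge1$, consider time $\max I+h$. The registers for the later half of $I$ have just been written, and those for the earlier half were written $2^{h-1}$ steps before. Write all $N_h$ products of a register from each half, with coefficient $N_h^{-2}$. Then
\[
A_h=N_h^{-2}(4/5)^{2^{h-1}}A_{h-1}^2,\qquad\text{so by induction}\qquad A_h\ge e^{-2h2^h}.
\]
Each step handles at most one interval of each length, and $\sum_hN_h^{-1}<\infty$. The coefficient bound of Step 1 therefore holds. All registers have modulus at most one, so each step writes a vector of norm $O(1)$. Older vectors decay geometrically, which gives $\rho=O(1)$.

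\paragraph{Step 3: The Rank.}
At time $k+\nu$, the neurons have coordinates $v_m=A_\nu\operatorname{Re}\zeta^m$ for $0\le m<2^k$. As vectors indexed by neurons, these are orthogonal, with root-mean-square entry at least $A_\nu/\sqrt2$. The identity
\[
18v_m=(w_*+v_m)^3-(w_*-v_m)^3-2v_m^3
\]
expresses $v_m$ through three activation vectors of unit inputs. The coefficients have $\ell_1$-norm $(2\cdot2^{3/2}+2)/18<1/2$.

By \eqref{eq:orth}, $r_\infty(\eps)\ge2^{k-1}$ whenever $\eps\le A_\nu$. Take the largest $\nu$ with $2\nu2^\nu\le\log(1/\eps)$. Then $k\ge c\log(1/\eps)/\log\log(1/\eps)$, which proves (a).

\paragraph{Part (b).}
Let $d$ be odd. Let both the $w_j$ and the inputs be $d$ equally spaced points of the unit circle, so that no preactivation vanishes. Put $a_j=1$ and $y=1/c_d$, where $c_d=d^{-1}\sum_i\max\{\cos(2\pi i/d),0\}\to1/\pi$. By symmetry, $\Phi(w_j)=1$ and $\nabla\Phi(w_j)=w_j$. Hence \eqref{eq:step} fixes every neuron.

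The activation matrix divided by $d$ is a symmetric circulant matrix. As $d\to\infty$, its eigenvalue at an even frequency $m\ge2$ tends in absolute value to $1/(\pi(m^2-1))$. So, for large $d$, at least $c\eps^{-1/2}$ of its singular values exceed $\eps$. An entrywise error of $\eps$ in the activations changes them by at most $\eps$. Thus $r_\infty(\eps)\ge c\eps^{-1/2}$.

\paragraph{Part (c).}
Take $w_j=e_j$ and $a_j=0$. The inputs $e_i$ give the orthogonal activation vectors $\tanh(1)e_i$. Apply \eqref{eq:orth} with $d=\lfloor\tanh^2(1)/(2\eps^2)\rfloor$. \qed

\section{Proofs for Deep Networks (Section~\ref{sec:gen})}\label{app:gen}
In this appendix, constants may depend on $(p,L,\sigma,\lambda,\epsilon_0)$.

\subsection{Proof of Theorem~\ref{thm:deep}}

\paragraph{Step 1: The Signals Become Bounded.}
Let $b_l$ be $d_l$ times the gradient of the loss with respect to the preactivation of layer $l$, where $d_L=1$. Then $|b_L|\le1$, and $b_l$ is $U_{l+1}^\top b_{l+1}/d_{l+1}$ multiplied entrywise by values of $\sigma'$. The block of $g_t$ for $U_l$ is the batch average of $b_l\phi_{l-1}^\top$. Its entries are therefore bounded by $\prod_{l'>l}\max|U_{l'}|$.

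Let $\tau_t$ be the training age at time $t$. Call a sequence \emph{settling} if it is bounded by $C(1+\bar d^{\,C}e^{-\tau_t/C})$. Products of settling sequences are settling. If the gradient entries of a layer are settling, then so are the entries of its state. For SGD, this follows by unrolling \eqref{eq:state} entrywise. For AdamW, it follows by unrolling \eqref{eq:adam}, using $\beta_1,\beta_2\le1-5\mu$ and $|\Psi_t|\le|m_{t+1}|/\sqrt{\epsilon_0}$.

By induction from $l=L$ down to $l=1$, all entries of the weights, momenta, gradients and $b_l$ are bounded by $C$ once $\tau_t\ge C\log\bar d$. Discard the earlier steps.

\paragraph{Step 2: Part (a) for SGD.}
For hidden layer $l$, put
\[
w_j=\frac{U_l(j,\cdot)}{\sqrt{d_{l-1}}},\qquad a_j=\frac{U_{l+1}(\cdot,j)}{\sqrt{d_{l+1}}},\qquad
f=\frac{\phi_{l-1}}{\sqrt{d_{l-1}}},\qquad b=\frac{b_{l+1}}{\sqrt{d_{l+1}}}.
\]
These obey \eqref{eq:sgd} and \eqref{eq:grad}, with $B=1$ and $\rho,s\le C$. Theorem~\ref{thm:main} with $\alpha=1/p$ gives (a).

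\paragraph{Step 3: A First Exponent for AdamW.}
For neuron $j$ of layer $l$, let $\theta_t,g_t,m_t,v_t,\Psi_t$ collect the entries in row $j$ of layer $l$ and column $j$ of layer $l+1$. Use the inner product that averages over each of these two parts and adds the results. This identifies $\theta_t$ with $(w_j,a_j)$. Define the blocks as in Appendix~\ref{app:normal}, and let $Z_h(j;t,x)=\ip x{\theta_t(j)}$ for $\|x\|\le1$.

For a pair of neurons, let $n_t^2$ be the batch average of $\ip{\Delta w}f^2+\ip{\Delta a}b^2$. Since all entries are bounded,
\[
\|\Delta g_t\|+\|\Delta(g_t^2)\|\le Cn_t,\qquad n_t\le C\|\Delta\theta_t\| .
\]
Convexity and the Lipschitz continuity of $m/\sqrt{v+\epsilon_0}$ give
\begin{align*}
\|\Delta m_{t+1}\|^2&\le\beta_1\|\Delta m_t\|^2+(1-\beta_1)Cn_t^2,\\
\|\Delta v_{t+1}\|^2&\le\beta_2\|\Delta v_t\|^2+(1-\beta_2)Cn_t^2,\\
\|\Delta\theta_{t+1}\|^2&\le(1-\mu)\|\Delta\theta_t\|^2+\mu\lambda^{-2}\|\Delta\Psi_t\|^2,\\
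\|\Delta\Psi_t\|^2&\le C\big(\|\Delta m_t\|^2+\|\Delta v_t\|^2+n_t^2\big).
\end{align*}
Define
\[
\mathcal E_t=\|\Delta\theta_t\|^2+C_1\mu\Big(\frac{\|\Delta m_t\|^2}{1-\beta_1}+\frac{\|\Delta v_t\|^2}{1-\beta_2}\Big).
\]
For large $C_1$, these inequalities and $\mu\le(1-\beta_i)/5$ imply
\begin{equation}\label{eq:energy}
\mathcal E_{t+1}+\mu\|\Delta\Psi_t\|^2\le(1-\mu)\mathcal E_t+C\mu n_t^2 .
\end{equation}

Put $\mathsf d_h=\mathcal E_{t_h}^{1/2}$ and $\xi_h=(\theta_{t_{h-1}},(\sqrt\mu\,\Psi_t)_{t\in\text{block }h})$. Both are bounded by $C$, and \eqref{eq:factor} holds with $\|c_{t,x}\|\le C$. Hence there is a linear map $P_h$, of Hilbert--Schmidt norm at most $C$, with $\|P_h\Delta\xi_h\|^2=\sum_{t\in\text{block }h}\mu n_t^2$.

The three conditions in \eqref{eq:squeeze} follow from \eqref{eq:energy} by, respectively, Gr\"onwall's inequality with $n_t^2\le C\mathcal E_t$, summation over the block, and unrolling over the block. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:count} gives $E_k(Z_h)\le C(k^{-1/D}+2^{-h})$ with $D\le C$.

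\paragraph{Step 4: The Bootstrap for AdamW.}
Say that a sequence of matrices $X_h$ with bounded entries has \emph{order $\alpha$} if
\[
E_k(X_h)\le Ck^{-\alpha}+\bar d^{\,C}2^{-h}\qquad\text{for all }h\ge1,\ k>0 .
\]
For $h\le C\log\bar d$ this is automatic, because $\gamma_2(X_h)\le C\sqrt{\bar d}$. By both claims of Lemma~\ref{lem:comp}, an entrywise regular function turns order $\alpha>0$ into any smaller positive order.

Suppose that $Z_h$ has order $\alpha>0$. Each of the following then has every positive order below $\alpha$.
\begin{enumerate}
\item The scalars $\sigma'(\ip wf)\ip ab$ and $\sigma(\ip wf)$, with one column per example. These are regular functions of columns of $Z_h$.
\item The entries of $g_t$, with one column per time and coordinate. These are combinations of the previous columns with coefficients of bounded $\ell_1$-norm.
\item The entries of $g_t^2$, since squaring is regular.
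\item The entries of $m_{t+1}$ and $v_{t+1}$. Their coefficients on the columns from block $h-\nu$ have $\ell_1$-norm at most $e^{1-\nu}$, so we allot rank $k/(2(\nu+1)^2)$ to that block and sum. The initial moments contribute at most $C\sqrt{\bar d}\,e^{-h}$.
\item The entries of $\Psi_t$. These are regular functions of the previous two matrices placed side by side.
\end{enumerate}
Finally, unroll the recursion for $\theta_t$. The contribution of block $h-\nu$ to $\ip x{\theta_t}$ is an average of entries of $\Psi$ over times and coordinates, with coefficients of root-mean-square size at most $Ce^{-\nu}$. Lemma~\ref{lem:avg} and the summation in Lemma~\ref{lem:pass} gain one half. So $Z_h$ has order $\alpha+1/4$.

Starting from Step 3, finitely many rounds give an order larger than $1/p$. One more application of Lemma~\ref{lem:comp} gives order $1/p$ for the vectors of Definition~\ref{def:rank}. Since $\tau\ge C\log(\bar d/\eps)$ makes $\bar d^{\,C}2^{-H}\le\eps/2$, part (a) follows.

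\paragraph{Step 5: Part (b).}
Suppose that the activations of each hidden layer lie within $\eps'$ of a subspace $V_l$ of dimension at most $k$. In a basis matrix of $V_l$, choose a set $J_l$ of $\dim V_l$ rows with the largest absolute determinant. By Cramer's rule, there is a matrix $I_l$ with entries in $[-1,1]$ such that $v=I_l\,v|_{J_l}$ for all $v\in V_l$. Hence
\[
\|\phi_l-I_l\,\phi_l|_{J_l}\|_\infty\le(k+1)\eps' .
\]
Keep only the neurons in $J_l$. Replace $U_{l+1}/d_l$ by the retained rows of $U_{l+1}I_l/d_l$, whose entries are bounded by $C$. The maximal error $e_l$ on the retained units satisfies $e_1=0$ and $e_{l+1}\le Ck(e_l+\eps')$. So the output error is at most $(Ck)^L\eps'$.

By (a) with exponent $1/(L+1/p)$, we may take $\eps'=Ck^{-L-1/p}$. Then $k=C\eps^{-p}$ suffices, and $\log(1/\eps')\le C\log(1/\eps)$.

\paragraph{Step 6: Part (c).}
Apply (b) with $\eps/2$ and $p/3$, so that $k\le C\eps^{-p/3}$. The narrow network is specified by at most $k$ vectors $w_j$ of norm at most $C$ in $\R^{d_0}$, and at most $Lk^2$ numbers in $[-C,C]$. Rounding these to fixed nets of precision $\eps/(Ck)^{L}$ changes the output by at most $\eps/2$. The logarithm of the number of rounded networks is at most
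\[
C(d_0k+k^2)\log(Ck/\eps)\le Cd_0\eps^{-p}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:gen}}
Take $\eps=1/(\kappa n)$ and $x=\log(|\mathcal N_\eps|/\delta)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, every member of $\mathcal N_\eps$ satisfies
\[
\mathcal L\le\widehat{\mathcal L}+\sqrt{2\widehat{\mathcal L}\,x/n}+2x/n .
\]
By Theorem~\ref{thm:deep}(c), the loss of every trained network is uniformly within $1/n$ of the loss of such a member. Since $x/n\le C\,\Xi$ and $1/n\le\Xi$, the claim follows. \qed

\end{document}
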